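# Functions of Z-transformations on the Lorentz cone

Claude

*Autonomous unpublished manuscript*

**Abstract** If $L$ is a positive stable **Z**-transformation on a proper cone and $g$ is completely monotone, then $g(L)$ maps the cone into itself. On nonnegative orthants, no other function has this property in all dimensions. We show that on a Lorentz cone of dimension at least three, a real holomorphic function on the right half-plane has this property exactly when $|g(z)|\le g(a)$ for $\operatorname{Re}z\ge a>0$. The same criterion holds for functions of two commuting **Z**-transformations, and it fails for three. For any number of variables, a matrix version of the criterion describes the functions that work in all dimensions. As an application, we show that the highest order of a rational method that preserves such a Lorentz cone, for all step sizes and all positive stable **Z**-transformations, is two. On irreducible symmetric cones of rank at least three, it is one.

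**Keywords** Z-transformation · Lorentz cone · Ridge function · Von Neumann inequality · Order barrier

**Mathematics Subject Classification** 15B48 · 15A16 · 47A60 · 17C55 · 65L20

## 1 Introduction

Let $M$ be a **Z**-matrix, that is, a real square matrix with no positive entry off the diagonal. Suppose that $M$ is positive stable, so that its eigenvalues lie in $\mathbb H=\{z:\operatorname{Re}z>0\}$. The following matrices are then entrywise nonnegative [5, 21]:

(1) the inverse $M^{-1}$;

(2) the exponential $e^{-tM}$, for $t\ge0$;

(3) the matrix $g(M)$, for every *completely monotone* function $g(z)=\int_{[0,\infty)} e^{-tz}\,d\mu(t)$, $\mu\ge0$.

No other function works in all dimensions. Indeed, testing $g$ on $aI-N$, with $N$ a nilpotent Jordan block, gives $(-1)^kg^{(k)}(a)\ge0$ for all $k$, and Bernstein's theorem applies. This fact underlies the theorem of Bolley and Crouzeix [7]: a rational method for $\dot x+Mx=0$ that preserves nonnegativity, for all such $M$ and all step sizes, has order at most one. In a fixed dimension, questions of this kind are much harder. One example is the problem of Loewy and London [14] on functions that preserve nonnegative matrices of a given order; see [6].

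Gowda and Tao [11] call a linear transformation $L$ a **Z**-*transformation* on a proper cone $K$ if
$$x\in K,\quad y\in K^*,\quad \langle x,y\rangle=0\ \Rightarrow\ \langle Lx,y\rangle\le0.$$
These are the negatives of the cross-positive transformations of Schneider and Vidyasagar [17]. Items (1)–(3) carry over, with nonnegativity replaced by invariance of $K$. Gowda and Tao also study sums and products of commuting **Z**-transformations, and they give particular attention to the Lorentz cone $\mathcal L^n_+$. This suggests the following question.

*Which functions of a positive stable **Z**-transformation on the Lorentz cone, or of several commuting ones, always preserve the cone?*

We answer it as follows. For one or two transformations and any fixed $n\ge3$, these are exactly the *ridge functions*, which satisfy $|g(z)|\le g(a)$ whenever $\operatorname{Re}z\ge a>0$. So the class does not depend on $n$, and it is strictly larger than the class of completely monotone functions. For any number of transformations, the functions that work for all $n$ are described by a matrix form of the ridge inequality. From three transformations on, the scalar form is not sufficient.

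Our starting point is the description of **Z**-transformations on $\mathcal L^n_+$ by a quadratic inequality, due to Stern and Wolkowicz [18]; see also Example 4 in [11]. Its discrete counterpart is due to Loewy and Schneider [15]. On block diagonal transformations, our results reduce to the inequalities of von Neumann [16] and Andô [3], and our counterexample is built from that of Varopoulos [19]. The general case involves an indefinite form and an eigenvalue outside the region where those inequalities apply. We handle this eigenvalue by reflecting it in Agler's model [1], and the three lines theorem supplies the constant that the reflection requires.

Other related work includes that of Ando [4], on operator monotone functions of matrices that are self-adjoint for an indefinite form, and that of Horváth, Song and Terlaky [12], on step size thresholds for discretizations with an invariant Lorentz cone.

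Sect. 2 collects known results. Sect. 3 introduces ridge functions and proves the reflection lemma. The characterization is proved in Sect. 4, where we also solve the Lorentz cone version of the Loewy–London problem. Sect. 5 gives the counterexample in three variables. Sect. 6 treats order barriers and other symmetric cones.

## 2 Preliminaries

We say that a linear transformation $S$ *preserves* $K$ if $S(K)\subseteq K$. The interior and the boundary of $K$ are denoted by $K^\circ$ and $\partial K$. Inequalities between vectors in $\mathbb R^d$ are componentwise. For a complex matrix $A$, we put $\operatorname{Re}A=(A+A^*)/2$.

### 2.1 Z-transformations

We use the following facts from [17] and Sect. 3 of [11].

(Z1) $L$ is a **Z**-transformation on $K$ if and only if $e^{-tL}$ preserves $K$ for all $t\ge0$. This holds if and only if $L$ is a limit of transformations $\alpha I-S$ with $S$ preserving $K$.

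(Z2) For such an $L$, the least real part $\lambda$ of an eigenvalue is itself an eigenvalue, with an eigenvector in $K$. Moreover, $(L-\lambda I+\varepsilon I)^{-1}$ preserves $K$ for $\varepsilon>0$.

If $\lambda$ is semisimple, it follows that its spectral projection $\lim_{\varepsilon\downarrow0}\varepsilon(L-\lambda I+\varepsilon I)^{-1}$ preserves $K$.

Also, commuting **Z**-transformations $L_1,\dots,L_d$ have a common eigenvector in $K$. To see this, take $\lambda$ as in (Z2) for $L_1$. The nonzero cone $K\cap\ker(L_1-\lambda I)$ is proper in its span and is preserved by every $e^{-tL_j}$, so we may use induction on $d$.

### 2.2 The Lorentz cone

Let $J=\operatorname{diag}(1,-1,\dots,-1)$ and $[x,y]=y^*Jx$ for $x,y\in\mathbb C^n$, $n\geq 2$. The Lorentz cone is
$$K=\mathcal L^n_+=\{x\in\mathbb R^n:x_1\ge0,\ [x,x]\ge0\}.$$
By [18] and Example 4 in [11], a real matrix $L$ is a **Z**-transformation on $K$ if and only if there is an $a\in\mathbb R$ with
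$$\operatorname{Re}[Lx,x]\le a[x,x]\qquad(x\in\mathbb C^n).\tag{1}$$
It suffices to check (1) for real $x$. We call any such $a$ a *level* of $L$.

The following fact is elementary.

(L) If $0\ne y\in K$, $0\ne x\in\mathbb C^n$ and $[x,y]=0$, then $[x,x]<0$, unless $y\in\partial K$ and $x\in\mathbb Cy$.

A rank one projection that preserves $K$ has the form $\Pi x=[x,y]u$, where $u,y\in K$ and $[u,y]=1$. We claim that
$$I-\Pi\ \text{ has level }\ \tfrac12.\tag{2}$$
This amounts to $2[x,u][x,y]\ge[u,y][x,x]$ for real $x$. Both sides are bilinear in $(u,y)$, so we may assume that $u,y\in\partial K$. The inequality is clear when $u$ and $y$ are proportional. Otherwise, write $x=\alpha u+\beta y+w$ with $[w,u]=[w,y]=0$. The difference of the two sides is then $-[u,y][w,w]\ge0$.

### 2.3 Functions of commuting matrices

Let $g$ be holomorphic on $\mathbb H^d$, and let $L=(L_1,\dots,L_d)$ consist of commuting positive stable matrices. On the joint generalized eigenspace of a joint eigenvalue $\mu$, the matrix $g(L)$ is defined by the Taylor series of $g$ at $\mu$, which terminates there. By the Cauchy integral formula, $g(L)$ depends continuously on $L$. We call $g$ *real* if $g(\bar z)=\overline{g(z)}$. In that case $g(L)$ is real whenever $L$ is real.

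A tuple $A$ of commuting complex matrices is *accretive* if every $\operatorname{Re}A_j$ is positive definite. Let $\mathcal A_d$ be the set of holomorphic functions $s$ on $\mathbb H^d$ such that $\|s(A)\|\le1$ for all accretive tuples $A$, of all sizes. Parts (a) and (c) below are transferred from the polydisc by the Cayley transform.

**Theorem 1**

(a) (von Neumann [16], Andô [3]) *If $d\le2$, every holomorphic $s$ on $\mathbb H^d$ with $|s|\le1$ belongs to $\mathcal A_d$.*

(b) (Varopoulos [19]) *There are a polynomial $P$ in three variables and commuting matrices $T_1,T_2,T_3$ of norm less than one such that $\max_{|\zeta_j|\le1}|P(\zeta)|<1<\|P(T)\|$.*

(c) (Agler [1]) *If $s\in\mathcal A_d$, there are Hilbert spaces $H_j$ and holomorphic maps $h_j:\mathbb H^d\to H_j$ such that*
$$1-s(z)\overline{s(w)}=2\sum_{j=1}^d(z_j+\bar w_j)\langle h_j(z),h_j(w)\rangle\qquad(z,w\in\mathbb H^d).\tag{3}$$

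For the fact that matrices suffice as test operators in (c), see [2].

## 3 Ridge functions, examples, and a reflection lemma

**Definition 1** Let $g$ be real and holomorphic on $\mathbb H^d$.

(i) $g$ *acts on* a proper cone $K$ if $g(L)$ preserves $K$ for every $d$-tuple $L$ of commuting positive stable **Z**-transformations on $K$.

(ii) $g$ is a *ridge function* if $|g(z)|\le g(a)$ whenever $\operatorname{Re}z\ge a>0$.

(iii) $g$ is an *operator ridge function* if $\|g(a+A)\|\le g(a)$ for every $a>0$ and every accretive tuple $A$. Here $a+A=(a_jI+A_j)_j$.

The name is borrowed from the ridge property of analytic characteristic functions [13]. By continuity, the inequality in (iii) extends to tuples in which each $\operatorname{Re}A_j$ is only positive semidefinite. Thus (iii) implies (ii). For $d\le2$ the converse holds, by Theorem 1(a). If $g$ is bounded, then (ii) follows from
$$|g(x+iy)|\le g(x)\qquad(x>0,\ y\in\mathbb R^d),\tag{4}$$
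by the Phragmén–Lindelöf principle in each variable.

A ridge function $g\not\equiv0$ is positive at every $a>0$, since otherwise it vanishes on an open set. For $\alpha,\beta>0$, apply the three lines theorem to $\zeta\mapsto g((1-\zeta)\alpha+\zeta\beta)$. This shows that
$$\log g\ \text{ is convex on }\ \{a\in\mathbb R^d:a>0\}.\tag{5}$$

*Example 1* Completely monotone functions are ridge functions. Sums and products of ridge functions are ridge functions, and so are all positive powers of a ridge function without zeros.

*Example 2* Let $\gamma=1+1/\sqrt2$ and
$$r_0(z)=\frac{1+\sqrt2\,\gamma z}{(1+\gamma z)^2}.$$
This function is bounded on $\mathbb H$, and for $x>0$,
$$\frac{|r_0(x+iy)|^2}{r_0(x)^2}=\left(1+\frac{2\gamma^2y^2}{(1+\sqrt2\gamma x)^2}\right)\left(1+\frac{\gamma^2y^2}{(1+\gamma x)^2}\right)^{-2}\le1.$$
So $r_0$ is a ridge function. Near zero,
$$\log r_0(z)=-z+cz^3+O(z^4),\qquad c=\tfrac23(\sqrt2-1)\gamma^3>1.$$
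Hence $r_0'''(0)=6c-1>0$, and $r_0$ is not completely monotone.

The next lemma is the main analytic step. The construction of a unitary operator from (3) is standard [1]. For $d=1$, the reflection is closely related to the two-component kernel of de Branges and Rovnyak [8].

**Lemma 1** *Let $M_1,\dots,M_d$ be commuting real $n\times n$ matrices of level $0$. Suppose that $\mathbb C^n=\mathbb Cu\oplus N$, where $M_ju=-\nu_ju$ with $\nu>0$, and $N$ is an invariant subspace on which every $M_j$ is positive stable. Let $s\in\mathcal A_d$ satisfy $\sigma:=s(\nu)>0$. Define $T$ by $Tu=\sigma^{-1}u$ and $T|_N=s(M|_N)$. Then*
$$[Tx,Tx]\ge[x,x]\qquad(x\in\mathbb C^n).$$

*Proof* Take $H_j$ and $h_j$ as in (3). Put $H=\bigoplus H_j$, $h=(h_j)_j$ and $D(z)=\bigoplus z_jI_{H_j}$. Identity (3) says that the rule
$$U\big(1,\ (I-D(z))h(z)\big)=\big(s(z),\ (I+D(z))h(z)\big)\qquad(z\in\mathbb H^d)\tag{6}$$
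preserves inner products. After adding to $H_1$ a summand of sufficiently large infinite dimension, we can extend $U$ to a unitary operator on $\mathbb C\oplus H$.

We now extend (6) to the point $z=-\nu$. The operator $C=(I-D(\nu))(I+D(\nu))^{-1}$ is self-adjoint, and $\|C\|<1$. With $v=(I+D(\nu))h(\nu)$, equation (6) at $z=\nu$ reads
$$U(1,Cv)=(\sigma,v).$$
The map that sends $w\in H$ to the $H$-component of $U^*(1,Cw)$ is a strict contraction. Its fixed point $w$ satisfies
$$U(\tau,w)=(1,Cw)$$
for some $\tau\in\mathbb C$. Taking the inner product of the last two equations gives $\tau+\langle w,Cv\rangle=\sigma+\langle Cw,v\rangle$. Thus $\tau=\sigma$. Therefore (6) holds at $z=-\nu$ if we set
$$s(-\nu)=\sigma^{-1},\qquad h(-\nu)=\sigma^{-1}(I+D(\nu))^{-1}w.$$

Define $h(M):\mathbb C^n\to H\otimes\mathbb C^n$ by the Taylor series on $N$ and by $h(M)u=h(-\nu)\otimes u$. Let $B=\bigoplus_j I_{H_j}\otimes M_j$. For $x\in\mathbb C^n$ and $\xi=h(M)x$, substitution of $M$ in (6) gives
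$$(U\otimes I)\big(x,(I-B)\xi\big)=\big(Tx,(I+B)\xi\big).$$
The operator $U\otimes I$ preserves the Hermitian form defined by $I\otimes J$, which we again denote by $[\cdot,\cdot]$. Hence
$$[Tx,Tx]-[x,x]=-4\operatorname{Re}[B\xi,\xi].$$
The right side is nonnegative, because every $M_j$ has level $0$. □

## 4 Functions of Z-transformations on the Lorentz cone

**Theorem 2** *For a real holomorphic function $g$ on $\mathbb H^d$, the following are equivalent:*

(a) *$g$ acts on $\mathcal L^n_+$ for every $n\geq 2$.*

(b) *$g$ is an operator ridge function.*

*If $d\le2$, they are also equivalent to each of the following:*

(c) *$g$ acts on $\mathcal L^n_+$ for some $n\ge3$.*

(d) *$g$ is a ridge function.*

We first treat tuples in which one joint eigenvalue can be split off.

**Lemma 2** *Let $g\not\equiv0$ be an operator ridge function. Let $L_1,\dots,L_d$ be commuting positive stable **Z**-transformations on $K=\mathcal L^n_+$, with levels $a_1,\dots,a_d$. Let $\Pi$ be a rank one projection that preserves $K$ and satisfies $L_j\Pi=\Pi L_j=\lambda_j\Pi$. Suppose that*
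$$\lambda_j\le a_j\le\operatorname{Re}\mu$$
*for every $j$ and every eigenvalue $\mu$ of $L_j$ on $\ker\Pi$. Then $g(L)$ preserves $K$.*

*Proof* By (2), the commuting transformations $L_j+\varepsilon(I-\Pi)$ have levels $a_j+\varepsilon/2$. They satisfy both inequalities strictly. By continuity, we may therefore assume that the inequalities are strict.

Put $\nu=a-\lambda>0$ and $c=g(a-\nu)g(a+\nu)$. Since $\lambda>0$, (5) gives $c\ge g(a)^2$. So $s(z)=g(a+z)/\sqrt c$ belongs to $\mathcal A_d$. By the choice of $c$, we have $1/s(\nu)=g(\lambda)/\sqrt c$. Thus the operator $T$ of Lemma 1, for $M_j=L_j-a_jI$, is $g(L)/\sqrt c$, and
$$[g(L)x,g(L)x]\ge c\,[x,x].$$
It follows that $g(L)$ maps the connected set $K^\circ$ into $K^\circ$ or into $-K^\circ$. The range of $\Pi$ contains a nonzero $u\in K$, and $g(L)u=g(\lambda)u$. So the first alternative holds. □

*Proof of Theorem 2* (a) ⇒ (b): Let $a>0$, and let $A$ be an accretive tuple of size $m$. On $\mathbb R\oplus\mathbb C^m=\mathbb R^{2m+1}$, the transformations $L_j=a_j\oplus(a_jI+A_j)$ commute, are positive stable, and have levels $a_j$. As $g$ is real, $g(L)=g(a)\oplus g(a+A)$. This preserves the Lorentz cone exactly when $\|g(a+A)\|\le g(a)$.

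The same argument with $m=1$ and an additional block $a_jI_{n-3}$ proves (c) ⇒ (d). Clearly (a) ⇒ (c), and we have noted that (d) ⇒ (b) for $d\le2$.

(b) ⇒ (a): We may assume that $g\not\equiv0$. Let $L_1,\dots,L_d$ be commuting positive stable **Z**-transformations on $K=\mathcal L^n_+$, with levels $a_j$.

*Case 1: The $L_j$ have no common eigenvector in $\partial K$.*

There is then a $u\in K^\circ$ with $L_ju=\lambda_ju$ for all $j$. By (1), $\lambda_j\le a_j$. The semigroup $e^{-t(L_j-\lambda_jI)}$ preserves $K$ and fixes $u$, so it is bounded. Hence $\lambda_j$ is the eigenvalue described in (Z2), and it is semisimple.

Let $\Pi$ be the product of the corresponding spectral projections. It preserves $K$, commutes with each $L_j$, and projects onto $\bigcap_j\ker(L_j-\lambda_jI)$. This subspace contains $u$ and meets $\partial K$ only at $0$, so it is one-dimensional. Write $\Pi x=[x,y]u$ with $y\in K$.

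An eigenvalue $\mu$ of $L_j$ on $\ker\Pi$ has a complex eigenvector $x$ that is common to all the $L_k$ and satisfies $[x,y]=0$. By (L) and the assumption of this case, $[x,x]<0$. Now (1) gives $\operatorname{Re}\mu\ge a_j$, and Lemma 2 applies.

*Case 2: There is a common eigenvector $u\in\partial K$.*

Choose linear coordinates $x=(p,w,q)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R$ in which
$$u=(1,0,0),\qquad [x,x]=2pq-|w|^2,\qquad K=\{p,q\ge0,\ 2pq\ge|w|^2\}.\tag{7}$$
The expression $[L_jx,x]-a_j[x,x]$ is nonpositive and affine in $p$, so it does not depend on $p$. This forces
$$L_j=\begin{bmatrix}\alpha_j&c_j^T&\gamma_j\\0&a_jI+B_j&b_j\\0&0&\beta_j\end{bmatrix},\qquad \alpha_j+\beta_j=2a_j,$$
and (1) becomes
$$\gamma_jq^2+q\langle c_j-b_j,w\rangle-\langle B_jw,w\rangle\le0.\tag{8}$$
In particular, $\operatorname{Re}B_j$ is positive semidefinite. By positive stability, $\alpha,\beta>0$.

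If $\alpha_j\ne\beta_j$, the smaller of these two numbers is a simple eigenvalue of $L_j$, and it is the eigenvalue described in (Z2). Its spectral projection has rank one, preserves $K$, and commutes with all the $L_k$.

*Subcase 2.1: $\alpha\ne\beta$, and either $\alpha\le\beta$ or $\beta\le\alpha$.* The projection just described satisfies the hypotheses of Lemma 2, with $\lambda=\alpha$ or $\lambda=\beta$ respectively.

*Subcase 2.2: $\alpha_j<\beta_j$ and $\beta_k<\alpha_k$ for some $j,k$.* We obtain projections $\Pi=[\cdot,y]u$ and $\Pi'=[\cdot,y']u'$, with $y,y',u'\in K$, belonging to the distinct joint eigenvalues $\alpha$ and $\beta$. From $\Pi\Pi'=\Pi'\Pi=0$ we get $[u',y]=[u,y']=0$. By (L), $u'\in\partial K$, $y$ is a multiple of $u'$, and $y'$ is a multiple of $u$.

We can therefore choose the coordinates (7) so that $u'$ is a multiple of $(0,0,1)$. The invariant subspace $\ker\Pi\cap\ker\Pi'$ is then $\{p=q=0\}$. Hence all the $L_j$ are block diagonal, and
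$$g(L)=\operatorname{diag}\big(g(\alpha),\,g(a+B),\,g(\beta)\big).$$
By (b) and (5), $\|g(a+B)\|^2\le g(a)^2\le g(\alpha)g(\beta)$. So $g(L)$ preserves $K$.

*Subcase 2.3: $\alpha=\beta=a$.* We write $g(L)$ as a product of two transformations that preserve $K$.

Since $\operatorname{Re}B_j$ is positive semidefinite, $\ker B_j=\ker B_j^T$. Hence $W_0=\bigcap_j\ker B_j$ and $W_1=W_0^\perp$ are invariant under all the $B_j$ and $B_j^T$. By (8), $b_j$ and $c_j$ have the same component $t_j$ in $W_0$. Write $b_j=t_j+b_j'$ and $c_j=t_j+c_j'$.

Commutativity of the $L_j$ gives
$$B_jB_k=B_kB_j,\qquad B_jb_k'=B_kb_j',\qquad B_j^Tc_k'=B_k^Tc_j'.$$
Zero is not a joint eigenvalue of the $B_j$ on $W_1$, so some real combination $\hat B=\sum\theta_kB_k$ is invertible on $W_1$. It follows that $b_j'=B_j\eta$ and $c_j'=B_j^T\xi$, where $\eta=\hat B^{-1}\sum\theta_kb_k'$ and $\xi=(\hat B^{T})^{-1}\sum\theta_kc_k'$. Thus $L_j=a_jI+N_j+M_j$, where
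$$N_j(p,w,q)=(\langle t_j,w\rangle,\ qt_j,\ 0),\qquad M_j(p,w,q)=(\langle\xi,B_jw\rangle+\gamma_jq,\ B_j(w+q\eta),\ 0).$$
With $E(p,w,q)=(q,0,0)$, a direct computation gives, for real $x$,
$$N_jM_k=M_kN_j=0,\qquad N_jN_k=\langle t_j,t_k\rangle E,\qquad N_jE=0,\qquad [N_jx,x]=0.$$
In particular, the $M_j$ commute and have level $0$. The first relation yields
$$g(a)\,g(L)=g(a+N)\,g(a+M).\tag{9}$$
Indeed, (9) is immediate for a polynomial expanded about $a$, and it involves only finitely many Taylor coefficients of $g$ at finitely many points.

Consider the first factor in (9). With $\varphi=\log g$ near $a$,
$$g(a+N)=g(a)e^{F},\qquad F=\sum_j\partial_j\varphi(a)N_j+\kappa E,\qquad \kappa=\tfrac12\sum_{j,k}\partial_j\partial_k\varphi(a)\langle t_j,t_k\rangle.$$
By (5), $\kappa\ge0$. Since $[Fx,x]=\kappa q^2$, the transformation $-F$ has level $0$. By (Z1), $g(a+N)$ preserves $K$.

For the second factor, use the coordinates $p'=p-\langle\xi,w\rangle$, $w'=w+q\eta$ and $q$. In these coordinates,
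$$M_j(p',w',q)=(\gamma_j'q,\ B_jw',\ 0),\qquad \gamma_j'=\gamma_j-\langle\xi,B_j\eta\rangle.$$
When $w'=0$ we have $[M_jx,x]=\gamma_j'q^2$, so $\gamma_j'\le0$. Fix $R>|\xi+\eta|^2/4$. For $\delta>0$ and $\varepsilon\ge0$, put $\gamma_j^\delta=\gamma_j'-\delta R<0$ and
$$M_j^{\delta,\varepsilon}(p',w',q)=\big(\gamma_j^\delta q,\ (B_j+\delta I)w',\ \varepsilon\gamma_j^\delta p'\big).$$
For fixed $\delta$ and $\varepsilon$, these transformations commute. The quadratic form
$$[M_j^{\delta,0}x,x]=[M_jx,x]-\delta\big(Rq^2-q\langle\xi+\eta,w'\rangle+|w'|^2\big)$$
is negative semidefinite, with kernel $\mathbb Ru$. Passing to $M_j^{\delta,\varepsilon}$ adds $\varepsilon$ times a form whose value at $u$ is $\gamma_j^\delta<0$. So $[M_j^{\delta,\varepsilon}x,x]$ is negative definite for small $\varepsilon>0$, and $M_j^{\delta,\varepsilon}$ then has no eigenvector in $\partial K$.

For small $\delta$ and then small $\varepsilon$, the tuple $a+M^{\delta,\varepsilon}$ is therefore positive stable and falls under Case 1. Letting $\varepsilon\to0$ and then $\delta\to0$, we see that $g(a+M)$ preserves $K$. By (9), so does $g(L)$. □

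We can now also describe the functions that preserve the **Z**-property.

**Corollary 1** *Let $d\le2$ and $n\ge3$, and let $f$ be real and holomorphic on $\mathbb H^d$. The following are equivalent:*

(a) *$f(L)$ is a **Z**-transformation for every $d$-tuple $L$ of commuting positive stable **Z**-transformations on $\mathcal L^n_+$.*

(b) *$\operatorname{Re}f(z)\ge f(a)$ whenever $\operatorname{Re}z\ge a>0$.*

*Proof* By (Z1), (a) says that $e^{-tf}$ acts on $\mathcal L^n_+$ for all $t>0$. Apply Theorem 2. □

Lemma 1 also solves the Lorentz cone version of the Loewy–London problem.

**Theorem 3** *Let $K=\mathcal L^n_+$ with $n\ge3$, and let $f$ be an entire function with real Taylor coefficients. Then $f(S)$ preserves $K$ for every $S$ that preserves $K$ if and only if*
$$|f(\zeta)|\le f(|\zeta|)\qquad(\zeta\in\mathbb C).$$

*Proof* For necessity, take $S=|\zeta|\oplus\zeta\oplus0$ on $\mathbb R\oplus\mathbb C\oplus\mathbb R^{n-3}$.

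For sufficiency, let $f\not\equiv0$. By continuity, we may assume that $S$ maps $K\setminus\{0\}$ into $K^\circ$. The spectral radius $\rho$ of $S$ is then a simple eigenvalue, with right and left eigenvectors in $K^\circ$ [5]. Let $u$ be the right eigenvector and $N$ the complementary spectral subspace. By (L), the form $[\cdot,\cdot]$ is negative definite on $N$.

By the strict S-lemma (compare [15]), there is a $\theta>0$ such that $[Sx,Sx]>\theta^2[x,x]$ for $x\ne0$. Hence $\rho>\theta$, and the eigenvalues of $S$ on $N$ have modulus less than $\theta$. The matrix $M=(\theta I-S)(\theta I+S)^{-1}$ has level $0$, because
$$[(\theta I-S)x,(\theta I+S)x]=\theta^2[x,x]-[Sx,Sx]$$
for real $x$. So $M$ satisfies the hypotheses of Lemma 1, with $\nu=(\rho-\theta)/(\rho+\theta)$.

For $t>0$, $f(t)$ is the maximum of $|f|$ on $\{|\zeta|\le t\}$. The three circles theorem gives $c:=f(\rho)f(\theta^2/\rho)\ge f(\theta)^2>0$. Thus
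$$s(z)=c^{-1/2}f\Big(\theta\,\frac{1-z}{1+z}\Big)$$
belongs to $\mathcal A_1$, and $1/s(\nu)=f(\rho)/\sqrt c$. Lemma 1 gives $[f(S)x,f(S)x]\ge c[x,x]$. Since $f(S)u=f(\rho)u$, we conclude as in Lemma 2. □

*Example 3* The polynomial $f(\zeta)=1+\zeta-\frac12\zeta^2+\zeta^3+\zeta^4$ is positive on $[0,\infty)$, and its square has nonnegative coefficients. So it satisfies the condition of Theorem 3, which applies in every dimension. On orthants, a nilpotent Jordan block rules out a negative coefficient as soon as the dimension exceeds its index.

## 5 Three commuting Z-transformations

**Theorem 4** *For every $d\ge3$, there are a ridge function on $\mathbb H^d$ and a Lorentz cone on which it does not act.*

*Proof* It suffices to treat $d=3$. By Theorem 2, we need a ridge function that is not an operator ridge function. We construct it by moving Varopoulos' example far from the real points. Below, $|z|_\infty=\max_j|z_j|$ and $\mathbf 1=(1,1,1)$.

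Take $P$ and $T$ from Theorem 1(b). The tuple $A_j=(I+T_j)(I-T_j)^{-1}$ is accretive. For a fixed small $\varepsilon>0$, the function
$$s(z)=P\Big(\frac{z_1-1}{z_1+1},\frac{z_2-1}{z_2+1},\frac{z_3-1}{z_3+1}\Big)\prod_{j}(1+\varepsilon z_j)^{-3}$$
satisfies $\sup_{\mathbb H^3}|s|<1<\|s(A)\|$. Put $h=2s/(1-s)$, so that $1+h=(1+s)/(1-s)$. Then:

- $\operatorname{Re}h\ge-1+\kappa$ on the closure of $\mathbb H^3$, for some $\kappa>0$;
- $h$ and its derivatives of order at most two are $O((1+|z|_\infty)^{-3})$ there;
- $I+\operatorname{Re}h(A)$ is congruent to $I-s(A)^*s(A)$, so it has a negative eigenvalue.

For $\tau\ge4$, define the bounded real holomorphic function $f=\Phi+G$ by
$$\Phi(z)=\frac13\sum_j\frac{z_j}{z_j+\tau},\qquad G(z)=h(z-i\tau^2\mathbf 1)+\overline{h(\bar z-i\tau^2\mathbf 1)}.$$
We claim that, for large $\tau$,
$$\operatorname{Re}f(x+iy)\ge f(x)\qquad(x\ge0,\ y\in\mathbb R^3).\tag{10}$$
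Write $z=x+iy$, $X=|x|_\infty$ and $Y=|y|_\infty$. Then
$$\Delta:=\operatorname{Re}\Phi(z)-\Phi(x)=\frac13\sum_j\frac{\tau y_j^2}{(x_j+\tau)\big((x_j+\tau)^2+y_j^2\big)}\ \ge\ \frac{\tau Y^2}{3(X+\tau)\big((X+\tau)^2+Y^2\big)},$$
and the last expression increases with $Y$. We must show that $\Delta+\operatorname{Re}G(z)-G(x)\ge0$. In the following cases, $c$ and $C$ denote positive constants independent of $\tau$ and $z$.

*Case 1: $Y\le\tau^2/2$.* The function $y\mapsto\operatorname{Re}G(x+iy)$ is even, so Taylor's formula gives
$$|\operatorname{Re}G(z)-G(x)|\le CY^2(X+\tau^2)^{-3}.$$
On the other hand, $\Delta\ge c\tau Y^2(X+\tau^2)^{-3}$.

*Case 2: $Y>\tau^2/2$ and $X\ge\tau$.* Here $|G(z)|+|G(x)|\le CX^{-3}$, while $\Delta\ge c\tau^3X^{-3}$.

*Case 3: $Y>\tau^2/2$ and $X<\tau$.* Here $\Delta\ge1/12$ and $|G(x)|\le C\tau^{-6}$. Fix $R$ such that $|h(w)|\le1/48$ when $|w|_\infty\ge R$. If $z$ is at distance at least $R$ from both points $\pm i\tau^2\mathbf 1$, then $|G(z)|\le1/24$. Otherwise, $\Delta=1+o(1)$ and $\operatorname{Re}G(z)\ge-1+\kappa-o(1)$, uniformly as $\tau\to\infty$.

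In each case the required inequality holds for large $\tau$, which proves (10). By (4), $e^{-tf}$ is a ridge function for every $t>0$.

Now let $\hat A_j=A_j+i\tau^2I$. As $\tau\to\infty$, we have $f(\hat A)\to I+h(A)$ and $f(0)\to0$. So, for a large $\tau$ and then a small $a>0$, the matrix $\operatorname{Re}f(a+\hat A)-f(a)I$ has a negative eigenvalue. For small $t>0$, this gives $\|e^{-tf(a+\hat A)}\|>e^{-tf(a)}$. Thus $e^{-tf}$ is not an operator ridge function. □

## 6 Order barriers and other symmetric cones

In this section $d=1$. Consider the system $\dot x+Lx=0$ and the method $x_{m+1}=r(\tau L)x_m$, where $r$ is a real rational function with no poles in $\mathbb H\cup\{0\}$. The *order* of $r$ is the largest $k$ such that $r(z)=e^{-z}+O(z^{k+1})$ at zero. The method preserves $K$, for all step sizes $\tau>0$ and all positive stable **Z**-transformations $L$, exactly when $r$ acts on $K$. The implicit Euler function $1/(1+z)$ has order one and acts on every proper cone.

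To compare symmetric cones, we need the following observation. Our reference for Euclidean Jordan algebras is [10].

**Lemma 3** *Let $K$ be the cone of squares of a Euclidean Jordan algebra $V$, and let $C$ be the cone of squares of a subalgebra $W$. If $g$ acts on $K$, then $g$ acts on $C$.*

*Proof* Since $C\subseteq K$ and both cones are self-dual, the orthogonal projection $\pi:V\to W$ maps $K$ into $C$. Let $L=\alpha I-S$ be positive stable, with $S$ preserving $C$. Then $\alpha$ exceeds the spectral radius of $S$. So $\alpha I-S\pi$ is a positive stable **Z**-transformation on $K$, and its restriction to $W$ is $L$. Hence $g(L)(C)\subseteq K\cap W=C$. The general case follows from (Z1) by continuity. □

**Theorem 5** *The highest order of a rational function that acts on $K$ is*

(a) *two, if $K=\mathcal L^n_+$ with $n\ge3$;*

(b) *one, if $K$ is a symmetric cone with an irreducible factor of rank at least three.*

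*Proof* (a) The function $r_0$ of Example 2 has order two, and it acts on $K$ by Theorem 2.

Conversely, let $r$ act on $K$ and have order $k\ge1$. Then $r$ is a ridge function, and $\log r(z)=-z+cz^{k+1}+O(z^{k+2})$ with $c\ne0$. Put $z=\varepsilon e^{i\theta}$ in $|r(z)|\le r(\operatorname{Re}z)$ and let $\varepsilon\to0$. We get
$$c\cos\big((k+1)\theta\big)\le c\cos^{k+1}\theta\qquad(|\theta|\le\pi/2).$$
The value $\theta=\pi/(2k+2)$ shows that $c>0$. If $k\ge3$, the value $\theta=2\pi/(k+1)$ is admissible and gives $1\le\cos^{k+1}\theta$, which is false.

(b) By the classification of simple Euclidean Jordan algebras, the algebra of $K$ contains the algebra $\mathcal S^3$ of real symmetric $3\times3$ matrices. Let $r$ act on $K$ and have order at least two. By Lemma 3, $r$ acts on $\mathcal S^3_+$ and on $\mathcal S^2_+\cong\mathcal L^3_+$. By (a),
$$\psi(z):=e^zr(z)=1+cz^3+O(z^4),\qquad c\ne0.$$

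Let $D=\operatorname{diag}(t_1,t_2,t_3)$ with $t_j>0$. The Lyapunov transformation $L(X)=DX+XD$ is a positive stable **Z**-transformation on $\mathcal S^3_+$ (Example 2 in [11]). Applying $r(L)$ to the matrix of ones shows that $(r(t_j+t_k))_{j,k}$ is positive semidefinite. Hence so is $(\psi(t_j+t_k))_{j,k}$. Take divided differences in the rows and columns, and let $t_j\to0$. Then
$$\big(\psi^{(j+k)}(0)\big)_{j,k=0}^2=\begin{bmatrix}1&0&0\\0&0&6c\\0&6c&\psi^{(4)}(0)\end{bmatrix}$$
is positive semidefinite. This forces $c=0$, a contradiction. □

*Remark 1* The function $r_0(-z)$ is the stability function of the Rosenbrock method ROS2 of Verwer, Spee, Blom and Hundsdorfer [20]. So, for the linear systems above, this standard second-order method preserves the Lorentz cone for every step size and in every dimension. In connection with (b), Dieci and Eirola [9] proved an order-one barrier for preserving positive definiteness in Riccati equations.

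Finally, we show that the conclusion of Theorem 2 is, with one possible exception, special to rank two.

**Theorem 6** *Let $K$ be a symmetric cone that is not isomorphic to $\mathbb R^3_+$. Every ridge function of one variable acts on $K$ if and only if $K$ has rank at most two.*

*Proof* A symmetric cone of rank at most two is a half-line or is isomorphic to some $\mathcal L^n_+$. So one direction follows from Theorem 2.

For the other, let $K$ have rank at least three, and let $g$ act on $K$. We show that $g'''(a)\le0$ for all $a>0$. This excludes the ridge function $r_0$. Fix a Jordan frame $e_1,e_2,\dots$

If the rank is at least four, Lemma 3 shows that $g$ acts on $\mathbb R^4_+$. Let $N$ be the nilpotent Jordan block of order four. The $(1,4)$ entry of $g(aI-N)$ is $-g'''(a)/6$, and it must be nonnegative.

If the rank is three, then some off-diagonal Peirce space is nonzero, since $K\not\cong\mathbb R^3_+$. Say $0\ne w\in V_{12}$. The elements $e_1,e_2,w,e_3$ span a subalgebra whose cone is isomorphic to $\mathcal L^3_+\times\mathbb R_+$, and $g$ acts on this cone. Let $L_1$ be a positive stable **Z**-transformation on $\mathcal L^3_+$, and let $b\in\mathcal L^3_+$. Then
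$$L=\begin{bmatrix}L_1&-b\\0&a\end{bmatrix}$$
is a positive stable **Z**-transformation on the product. The upper right block of $g(L)$ is $g_a(L_1)b$, where
$$g_a(z)=\frac{g(a)-g(z)}{z-a}.$$
Thus $g_a$ acts on $\mathcal L^3_+$. By Theorem 2 and (5), $g_a$ is convex on $(0,\infty)$. Hence $-g'''(a)/3=g_a''(a)\ge0$. □

**Concluding remarks and open problems.** On the Lorentz cone, the functions of one or two commuting positive stable **Z**-transformations that preserve the cone, or the **Z**-property, are described by a single scalar inequality. Three questions remain open here. We have not decided whether every ridge function acts on $\mathbb R^3_+$. We have not determined the order barrier on $\mathcal L^n_+\times\mathbb R^k_+$ for $k\ge1$. Finally, we do not know a description of the functions that act on $\mathcal S^m_+$ for a fixed $m\ge3$.
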